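# Networks of Restless Bandits with Constrained Arms: A Square Law for the Survival of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a social network in which every agent plays a restless bandit whose arms are other agents. An agent contacts at most $M$ sources per slot. If one of them is relevant, the agent becomes relevant with probability $\lambda$. Relevance is lost with probability $\delta$ per slot.

Suppose first that contacts do not affect the availability of sources. We prove that for $\lambda\le\delta^2/(200M)$, information that is not replenished dies out exponentially fast, on every network and under all history-dependent policies. In the same regime, the influence of any number of compromised sources with prearranged behavior decays exponentially with distance. The order $\delta^2/M$ is sharp, and for small $\delta$ the myopic policy attains it on trees of large degree. For general durations of relevance, when relevant items carry their history, a degree-free threshold exists if and only if the duration has a finite exponential moment.

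If contacts do affect availability, however slightly, the square law fails. For $\delta\le1/2$ and large $N$, the lowest threshold over networks with at most $N$ sources per agent is then of order $\delta/N$.

## I. Introduction

Picture a large group of agents who read one another. Each has a list of sources and has time to contact only $M$ of them in a slot. A source is relevant (1) or irrelevant (0), and an agent finds out which by contacting it. A source may also be unavailable, in which case contacting it is worth less. An agent who finds something relevant takes it up with probability $\lambda$, and is then a relevant source for others. Relevance is lost with probability $\delta$ per slot.

For one agent facing independent sources, this is the restless multi-armed bandit (RMAB) with constrained arms of Mehta, Meshram, Kaza and Merchant [1]. They close by proposing their agent as a building block for a model of dissemination, and by raising the question of how compromised sources affect a whole network. We set up such a model and ask how large $\lambda$ must be for information to survive.

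A rough count suggests three scales.

- With blind contacts, a relevant agent is contacted about $M/\delta$ times, so $\lambda$ must exceed $\delta/M$.
- If each visitor stays while the source remains relevant, a visit lasts about $1/\delta$ slots, and $\delta^2/M$ suffices.
- If agents knew the states of all their $N$ sources, $\delta/N$ would suffice.

Sophisticated agents might hope to approach the third scale. Seeing one relevant source says something about its followers, and agents can use their own relevance to signal to each other. We show that these effects are worth only a constant factor, unless availability reacts to contacts.

Earlier work falls into two groups. The first concerns a single decision maker. RMABs were introduced by Whittle [2]. For two-state hidden arms, the myopic policy, the Whittle index and approximation guarantees are studied in [3], [4] and [5]. Availability constraints are treated in [1], [6] and [7]. In all of these the arms are given, independent processes.

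The second group concerns recurrent epidemics. The spectral extinction criterion of [8] corresponds to the scale $\delta/N$, which vanishes as degrees grow. Networks that react to an infection were studied in [9]. Rigorous results for particular avoidance rules appear in [10] and [11], and [11] explains how adaptation destroys monotonicity and duality. Rewiring in beneficial epidemics is modeled in [12]. Limits on all policies are known for centralized curing with noisy observations [13]. On Galton–Watson trees, the contact process has an extinction phase exactly when the *degree* has an exponential moment [14], [15]. For non-exponential *recovery times* on the lattice, a second moment suffices [16]. We know of no earlier degree-free extinction bound for arbitrary adaptive contact policies.

Our results are as follows.

1. If contacts do not affect availability and $\lambda\le\delta^2/(200M)$, one bound controls every network and every profile of policies. It gives exponential decay in time, and in the distance to compromised sources with prearranged behavior (Theorem 1).
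2. Under the same availability assumption, the myopic policy sustains information on the $N$-ary tree once $\lambda$ is a constant multiple of $\delta/\min\{N,M/\delta\}$. This needs $\delta\le1/2$ and a large value of the minimum (Theorem 2). In the limit of large degrees, a simple rule succeeds on every network when $\delta^2/(M-\delta)<\lambda\le1-\delta$ (Theorem 3).
3. The degree-free threshold disappears if availability depends on contacts (Theorem 4). It also disappears if relevant items carry their history and the duration of relevance has no exponential moment (Theorem 5).

## II. Preliminaries and Model Description

The network has countably many nodes, and node $v$ has a finite set $\Gamma(v)$ of sources. Slots are $t=0,1,\dots$, and $X_v(t)\in\{0,1\}$ is the state of $v$.

In slot $t$, agent $v$ sees its own state and the availability of its sources. It chooses a set $A_v(t)\subseteq\Gamma(v)$ of at most $M$ sources and observes their states. We write $Z_v(t)=1$, and call the slot a *success*, if one of them is relevant.

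If $X_v(t)=0$, then with probability
$$\varepsilon+\lambda Z_v(t)$$
the agent *starts a spell* in slot $t$. It is then relevant in slots $t+1,\dots,t+L$ and irrelevant in slot $t+L+1$. Here $\varepsilon$ is the rate of spontaneous information, and $\varepsilon+\lambda\le1$. The lengths $L\ge1$ are independent, with $p_\ell=\Pr(L=\ell)$. An initially relevant agent has a spell in slots $0,\dots,L-1$.

The *Markov case* is $p_\ell=\delta(1-\delta)^{\ell-1}$. If also $\lambda=0$, each source is the two-state chain of [1], with $\mu_0=1-\varepsilon$ and $\mu_1=\delta$.

Availability and rewards follow [1]. Independently given the past, a source is available with probability $\theta^1$ if someone contacted it in the previous slot, and with probability $\theta^0$ otherwise. Contacting a relevant source pays $r$ if it is available and $\eta$ if it is not, where $0<\eta\le r$. An irrelevant source pays nothing.

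A *policy* is any randomized function of the agent's history. Agents may know the network and each other's policies, and may share random bits. Where stated, we also allow *referrals*: contacting a relevant source reveals its whole history through the slot in which it started its current spell.

Some nodes may be *compromised*. Their states and referrals follow an arbitrary schedule fixed in advance. The other nodes are *ordinary*. The *distance* of $v$ is the length of a shortest path along source links from $v$ to a compromised node, and is infinite if there is none.

**Definition 1.** Let $\varepsilon=0$, with no compromised nodes. Information *survives* if
$$\limsup_{t\to\infty}\ \sup_v\Pr(Z_v(t)=1)>0 .$$
The threshold $\lambda_c(N)$ is the infimum of those $\lambda$ for which it survives for some network with at most $N$ sources per agent, some initial distribution and some policies.

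In the Markov case of this setting, $x(t)=\sup_v\Pr(X_v(t)=1)$ satisfies $x(t+1)\le(1-\delta+\lambda N)x(t)$ by a union bound. Hence, for all $\theta^0$ and $\theta^1$,
$$\lambda_c(N)\ge\delta/N. \tag{1}$$
If contacts are chosen independently of the states, as under the uniform random policy, the same argument gives extinction for $\lambda<\delta/M$.

## III. A Bound for All Networks and Policies

In this section $\theta^0=\theta^1$, referrals are allowed, and $\tau>0$ satisfies
$$\mathrm E\,e^{L/\tau}\le2,\qquad M\lambda\tau^2\le\tfrac1{50}. \tag{2}$$
In the Markov case $\mathrm E\,e^{L/\tau}=\delta/(e^{-1/\tau}-1+\delta)$. So we may take $\tau=2/\delta$, and (2) becomes $\lambda\le\delta^2/(200M)$.

Put $z=e^{1/(2\tau)}$. From (2) and $L\ge1$,
$$z\le\sqrt2,\quad \tau^2\ge2,\quad \mathrm EL\le\tau,\quad \frac1{z-1}\le2\tau,\quad \frac z{(z-1)^2}\le4\tau^2. \tag{3}$$

Fix a slot $t$ and an ordinary agent $v$ at distance $k$. Define
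$$\Lambda=400M\varepsilon\tau^2+100M\tau z^{-t}+e^{1-k}.$$
We will prove that $\Pr(Z_v(t)=1)\le z\Lambda+e^{1-k}$, so we may assume $z\Lambda\le1$. Let $T\ge1$ be the largest integer with $z^T\Lambda\le1$, and let $F_0=t-T$. Then
$$M\varepsilon\tau^2z^T\le\tfrac1{400},\quad M\tau z^{-F_0}\le\tfrac1{100},\quad T\le2\tau(k-1),\quad z^{-T}<z\Lambda. \tag{4}$$
In particular $F_0>0$, $k\ge2$ and $1-\lambda-\varepsilon\ge1/1.02$.

### A. Structural Results

Since $\theta^0=\theta^1$, availability can be sampled in advance. We condition on it, on the initial states and on all random bits used by the policies. The policies are now deterministic.

We store the remaining randomness in independent *marks*. For each ordinary $u$ and each $b\ge0$, the mark $(u,b)$ is *social* with probability $\lambda$, *spontaneous* with probability $\varepsilon$, and void otherwise. The mark $(u,-1)$ is *initial* if $X_u(0)=1$, and void otherwise. A non-void mark $(u,b)$ has a length $L$ and *covers* slots $b+1,\dots,b+L$.

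Initial marks are *active*. For $b\ge0$, a mark is active if $X_u(b)=0$ and it is either spontaneous, or social with $Z_u(b)=1$. Thus $X_u(s)=1$ exactly when an active mark of $u$ covers $s$.

We reconstruct the history of $v$ by examining marks recursively. Backward explorations of this kind are familiar from clans of ancestors [17] and information percolation [18]. Here a full exploration does not die out, because an agent's choices depend on its entire past.

We therefore keep a moving *frontier* $F$. Marks with $b\le F$ are examined in full. A mark with $b>F$ is examined only if we guess that it is active, and we take a union bound over the guesses.

> **Algorithm 1.** Set $F=F_0$, start with no recorded marks, and call History$(v,t)$.
>
> **History$(u,b)$.** For $s=0,\dots,b$: call Inspect$(u,s)$, compute $A_u(s)$, and call Inspect$(w,s)$ for each $w\in A_u(s)$.
>
> **Inspect$(w,s)$.** If $w$ is compromised, return its scheduled values. Otherwise call Step$(w,b,s)$ for $b=-1,\dots,s-1$. If a mark of $w$ recorded as active covers $s$, return state 1 and the history stored with the first such mark. Otherwise return state 0.
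>
> **Step$(w,b,s)$.** If $(w,b)$ is recorded, return. Otherwise:
>
> 1. If $b>F$, split into two runs. One *skips* and returns. The other *guesses* and continues.
> 2. Ask whether $(w,b)$ covers $s$. If it does not, abort the run if line 1 has just guessed, and return otherwise.
> 3. Read the type and length $L$ of the mark, and call History$(w,b)$.
> 4. If the mark is social and $F<b$, abort the run.
> 5. Record the mark, the computed history, and whether that history makes the mark active. Set $F\leftarrow\max(F,b+L)$.

Each run has its own frontier and record. Policies are extended arbitrarily to impossible histories. A run of a call is *complete* if it returns without aborting. The *transcript* of a run lists its choices and everything it has learned about the marks.

**Lemma 1.**

1. Suppose that all compromised nodes are irrelevant after slot $F_0$. If $Z_v(t)=1$, then some complete run of History$(v,t)$ ends with $F\ge t$.
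2. A complete run of Step$(w,b,s)$ that changes $F$ ends with $F\ge s$.
3. Given the marks, each call has at most one complete run that leaves $F$ unchanged.
4. Condition on any transcript leading to line 2 of Step$(w,b,s)$. If $b\ge0$, the mark is social with length $\ell$ with probability at most $1.02\lambda p_\ell$, and spontaneous with length $\ell$ with probability at most $1.02\varepsilon p_\ell$. An initial mark has a given length $\ell>F_0$ with probability at most $2p_\ell$.

*Proof.* 1) Consider the run that guesses exactly when the mark is truly active and covers $s$. We show, by induction on the order in which calls finish, that it never aborts and that all its outputs are correct.

Suppose History$(u,b)$ has finished correctly and $Z_u(b)=1$. If the relevant source contacted is compromised, then $b\le F_0\le F$. Otherwise a recorded mark covers $b$. In both cases $F\ge b$.

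A guessed mark passes line 2 by our choice of run. It is active, so it passes line 4 by the previous paragraph. A mark that reaches line 4 without a guess has $b\le F$, so it also passes.

The records are correct because the histories are. An active mark covering $s$ is never skipped, so Inspect is correct. This completes the induction. The claim is the case $(u,b)=(v,t)$.

2) Such a run executes line 5 with $b+L\ge s$.

3) A completed guess starts with $F<b$ and ends with $F\ge s>b$. A run that leaves $F$ unchanged must therefore skip at every split.

4) The mark is not recorded. Nor is it being processed by an enclosing Step, since such marks have time index at least $s$. So all earlier questions about it were answered negatively.

For fixed choices, a transcript is an intersection of events that each concern one mark. By independence, only those negative answers affect the conditional law of this mark. For $b\ge0$ they hold whenever the mark is void, which has probability at least $1/1.02$.

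For an initial mark, any negative answers amount to $L\le\ell'$ for some $\ell'$. If $\ell'<\ell$, length $\ell$ is excluded. Otherwise $\Pr(L\le\ell')\ge1-2z^{-2F_0}\ge1/2$. ∎

We next count runs. For $F_0\le F\le G$, consider a call of History$(\cdot,b)$ that begins with frontier $F$. Take the conditional expected number of its complete runs that end with frontier $G$. Let $H_b(F,G)$ be the supremum of this quantity over all transcripts leading to such a call.

For $G>F$, define $a_{b,s}(F,G)$ in the same way for Step$(\cdot,b,s)$. All other entries, and empty suprema, are zero. Put
$$B_s=2M\sum_{b<s}a_{b,s},\qquad J_n=\sup_{F\ge F_0}\sum_{s=0}^n\sum_G B_s(F,G)\,z^{G-F}z^{G-s}.$$

**Lemma 2.** For $-1\le n\le t$ we have $J_n\le1/2$. Moreover, for all $F\ge F_0$,
$$\sum_{G>F}H_b(F,G)z^{G-F}\le1\qquad(b\le n), \tag{5}$$
$$\sum_{b=0}^n\ \sum_{G>F,\ G\ge b}H_b(F,G)z^{G-F}z^{G-b}\le\frac z{z-1}. \tag{6}$$

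*Proof.* We first show that $J_n\le1/2$ implies (5) and (6).

A call of History$(\cdot,b)$ makes at most $M+1\le2M$ inspections per slot. After padding with empty steps, it is a sequence of Steps whose time indices come in a fixed order. Condition successively on the transcripts and use Lemma 1.3. This bounds $H_b$ entrywise by a product of matrices $I+a_{b',s}$, in which each pair $b'<s\le b$ occurs $2M$ times. With $B=\sum_{s\le n}B_s$, expanding the product gives
$$H_b\le I+\sum_{i\ge0}\sum_{s\le b}B^iB_s. \tag{7}$$

By Lemma 1.2, $B_s(F,G)=0$ unless $G\ge s$. So the matrix with entries $B(F,G)z^{G-F}$ has row sums at most $1/2$. These weights multiply along a product, so (5) follows from $\sum_{i\ge1}2^{-i}=1$.

For (6), insert (7) and use $\sum_{b=s}^Gz^{G-b}\le z^{G-s}z/(z-1)$. The result is at most $\frac z{z-1}J_n\sum_{i\ge0}2^{-i}\le\frac z{z-1}$.

We now prove $J_n\le1/2$ by induction, starting from $J_{-1}=0$. A call of Step$(\cdot,b,s)$ with $s\le n$ has $b\le n-1$. So (5) and (6) apply to its inner call of History.

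Suppose the Step begins with frontier $F$, the mark has length $\ell$, and the inner call ends with frontier $G$. The Step then ends with $F'=\max(G,b+\ell)$. We must sum
$$H_b(F,G)\,z^{F'-F}z^{F'-s}$$
over $b$, $G$ and $b<s\le b+\ell$, subject to $F'>F$. We then weight the result by the probabilities in Lemma 1.4.

Write $x=z^\ell$. Then $\sum_{s=b+1}^{b+\ell}z^{b+\ell-s}=(x-1)/(z-1)$, and the mean of $x^2-1$ under $(p_\ell)$ is at most 1. There are four cases.

*(a) $0\le b\le F$ and $G=F$.* Here $H_b(F,F)\le1$, and $F'-F=b+\ell-F$ lies in $\{1,\dots,\ell\}$. The sum is at most $z(x-1)^2/(z-1)^2$.

*(b) $b\ge0$, $G>F$ and $G\ge b$.* Here $F'\le G+\ell$, so
$$z^{F'-F}z^{F'-s}\le z^{G-F}z^{G-b}\cdot x\,z^{b+\ell-s}.$$
By (6), the sum is at most $zx(x-1)/(z-1)^2$.

Since $(x-1)(2x-1)\le2(x^2-1)$, cases (a) and (b) together have mean at most $8\tau^2$.

*(c) $b\ge0$ and $G<b$.* By line 4, only spontaneous marks contribute. We have $F'=b+\ell$, and $\sum_GH_b(F,G)\le2$ by (5) and Lemma 1.3. Also $\sum_{b<t}z^{b-F}\le z^T/(z-1)$. The sum is at most $2z^Tx(x-1)/(z-1)^2$, with mean at most $8\tau^2z^T$.

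*(d) $b=-1$.* Here $G=F$ and $F'=\ell-1>F_0$. The sum is at most $z^{-F_0}x(x-1)/(z-1)$, with mean at most $2\tau z^{-F_0}$.

Combining the cases with Lemma 1.4, (2) and (4),
$$J_n\le2M\left[1.02\cdot8\lambda\tau^2+1.02\cdot16\varepsilon\tau^2z^T+4\tau z^{-F_0}\right]\le0.3264+0.0816+0.08<\tfrac12 .$$
∎

### B. Extinction and the Reach of Compromised Sources

**Theorem 1.** Let $\theta^0=\theta^1$, and assume (2). Take any network, initial states and policies, with or without referrals, and any set of compromised nodes with schedules fixed in advance. For every ordinary agent $v$ at distance $k$ and every $t$,
$$\Pr(Z_v(t)=1)\le600M\varepsilon\tau^2+150M\tau e^{-t/(2\tau)}+7e^{-k}.$$
In particular, in the Markov case with $\lambda\le\delta^2/(200M)$,
$$\Pr(Z_v(t)=1)\le2400\frac{M\varepsilon}{\delta^2}+300\frac M\delta e^{-\delta t/4}+7e^{-k}.$$

*Proof.* Consider first the modified system in which all compromised nodes are made irrelevant after slot $F_0$. By Lemma 1.1 and (5), its success probability is at most
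$$\sum_{G\ge t}H_t(F_0,G)\le z^{-T}<z\Lambda .$$
If $k=\infty$, the modification does not affect $v$, and we are done.

Otherwise put $j=k-1$, and use the same marks in both systems. Run Algorithm 1 with the frontier set to $+\infty$. There is then a single run, and it is correct. Hence the two systems agree on $Z_v(t)$ unless this run inspects a compromised node in a slot after $F_0$.

Each nested call of History moves along at most one source link. Such an inspection therefore requires a chain of $j$ nested calls below History$(v,t)$, with time indices
$$t>b_1>\dots>b_j>F_0 .$$

The bounds of Lemma 1.4 for $b\ge0$ hold for this run too. Given any call of History, the conditional expected number of History calls one level below it with a specified index $b\ge0$ is at most
$$2M\sum_{s>b}1.02(\lambda+\varepsilon)\Pr(L\ge s-b)=2.04M(\lambda+\varepsilon)\,\mathrm EL\le\frac{0.046}\tau .$$
There are at most $T^j/j!$ sequences of indices, and $T\le2\tau j$. So the expected number of chains is at most
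$$\frac{(0.092j)^j}{j!}\le(0.092e)^j\le e^{-j}.$$
Thus $\Pr(Z_v(t)=1)\le z\Lambda+e^{1-k}$. Using $z\le\sqrt2$ gives the stated constants. ∎

**Remark 1.** Take $\varepsilon=0$, and let all ordinary agents start irrelevant. Then all content originates at compromised nodes, and state 1 can be read as holding a false story that agents find attractive. Under the hypotheses of Theorem 1, the long-run exposure at distance $k$ is at most $7e^{-k}$. Neither the degrees nor the number of compromised nodes enter this bound.

## IV. Policies That Sustain Information

This section treats the Markov case with $\theta^0=\theta^1$ and no referrals.

### A. The Myopic Policy

**Definition 2.** For $0<\kappa\le1$, a policy is *$\kappa$-greedy* if, given the agent's history, its success probability in each slot is at least $\kappa$ times the largest possible.

In the $N$-ary tree, the sources of an agent are its $N$ children. If agents share no random bits, these sources evolve independently of each other and are not affected by the agent. Their states are therefore independent under the agent's posterior.

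The myopic policy contacts the $M$ sources with the largest expected immediate rewards. The sum $\sigma$ of their posterior probabilities is at least $\eta/r$ times that of any other admissible set. Its success probability is at least $1-e^{-\sigma}\ge\frac12\min(1,\sigma)$. So on the tree the myopic policy is $\kappa$-greedy with $\kappa=\eta/(2r)$.

**Theorem 2.** Let $\delta\le1/2$ and $D=\min\{N,M/\delta\}$. Suppose that all agents are $\kappa$-greedy and share no random bits, and that
$$\min(\lambda,\delta)\ge\frac{2400\,\delta}{\kappa^2D}.$$

1. On the infinite $N$-ary tree with all agents initially relevant, $\Pr(Z_v(t)=1)\ge\kappa^2/72$ for all $v$ and all $t\ge\lceil1/\delta\rceil$.
2. Cut the tree at depth $k-1$. Give all leaves one common compromised source that is always relevant, and let all ordinary agents start irrelevant. For every $k$, the root has $\Pr(Z_v(t)=1)\ge\kappa^2/72$ for all large $t$.

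*Proof.* Put $h=\lceil1/\delta\rceil$, so that $(1-\delta)^h\ge1/8$. Write $\rho_u(t)=\Pr(X_u(t)=1)$.

Suppose every child $u$ of $v$ has $\rho_u(t-h)\ge16/D$. Let $W$ count the children that are relevant throughout slots $t-h,\dots,t$. It is a sum of independent indicators with mean at least $2N/D\ge2$. Cantelli's inequality gives $\Pr(W\ge N/D)\ge1/3$. On this event, $M$ independent uniform picks hit such a child with probability at least $1-e^{-M/D}\ge\delta/2$.

Let $\pi$ be the probability that $v$ has a success in slots $t-h,\dots,t-1$. Compare its policy with uniform picks in each of these slots. The first success of the interval falls in any given slot with probability at least $\kappa(\delta/2)(1/3-\pi)$. Summing over the $h$ slots gives $\pi\ge\kappa/9$.

The source found at that first success is still relevant in slot $t$ with probability at least $1/8$. Using greediness again,
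$$\Pr(Z_v(t)=1)\ge\kappa^2/72. \tag{8}$$
With $\lambda_0=\min(\lambda,\delta)$, inequality (8) implies
$$\rho_v(t+1)\ge(1-\delta)\rho_v(t)+\lambda_0\big(\Pr(Z_v(t)=1)-\rho_v(t)\big)\ge(1-2\delta)\rho_v(t)+\frac{33\delta}D. \tag{9}$$

1) The hypothesis forces $D\ge2400$, so $\rho_v(t)\ge1/8\ge16/D$ for $t\le h$. By (8) and (9), the bound $16/D$ persists for all agents and slots.

2) The leaves satisfy (8) in every slot. By (9), an agent that satisfies (8) for all large $t$ has $\liminf_t\rho_v(t)>16/D$. Induction from the leaves to the root completes the proof. ∎

So above the threshold, a single compromised source can have influence that does not decay with distance.

**Corollary 1.** In the Markov case with $\theta^0=\theta^1$, $\delta\le1/2$ and $D=\min\{N,M/\delta\}\ge2400$,
$$\frac{\delta}{200D}\le\lambda_c(N)\le\frac{2400\,\delta}D .$$

*Proof.* The lower bound follows from (1) and Theorem 1. The upper bound is Theorem 2 with $\kappa=1$. ∎

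### B. A Simple Rule for Networks of Large Degree

Under the *stay-or-resample* rule, each agent keeps $M$ pointers. A pointer stays on its source while it finds that source relevant. In slot 0, and after each irrelevant finding, it moves to a uniformly random source. This is a randomized form of the stay-or-switch rule that describes myopic play for identical, positively correlated arms [3].

**Theorem 3.** Let $\delta+\lambda\le1$ and $R=M\lambda/(\delta(\delta+\lambda))>1$. Suppose that every node is ordinary, has at least $N$ sources, starts relevant and uses stay-or-resample. Then, for all $v$ and $t$,
$$\Pr(Z_v(t)=1)\ge1-\frac1R-\frac{(M+1)^{2t+2}}N .$$

*Proof.* Draw in advance a random source for every agent, pointer and slot. The observations of $v$ through slot $t$ depend on its draws up to $t$. A source drawn for slot $s$ matters only through its marks and its observations through slot $s-1$.

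Unfolding this dependence lists $(M+1)^{t+1}$ agents. The probability that the list contains a repetition is at most $(M+1)^{2t+2}/N$. Given no repetition, $Z_v(t)$ has the law it would have if every draw produced a new, independent agent.

In that ideal system, let $\rho(t)$ be the probability that an agent is relevant. Let $g(t)$ be the probability that a given pointer finds a relevant source, and $f(t)$ the probability of success. Then
$$f(t)=1-(1-g(t))^M,$$
$$\rho(t+1)\ge(1-\delta-\lambda)\rho(t)+\lambda f(t),$$
$$g(t+1)=(1-\delta)g(t)+(1-g(t))\rho(t+1).$$

Set $f_*=1-1/R$, $\rho_*=\lambda f_*/(\delta+\lambda)$ and $g_*=\rho_*/(\delta+\rho_*)$. We have $\rho_*\le1-\delta$ and $M\rho_*/\delta=R-1$. Hence
$$1-(1-g_*)^M=1-(1+\rho_*/\delta)^{-M}\ge f_* .$$
Starting from $\rho(0)=g(0)=1$, induction gives $\rho(t)\ge\rho_*$, $g(t)\ge g_*$ and $f(t)\ge f_*$. ∎

**Remark 2.** The condition $R>1$ is $\lambda>\delta^2/(M-\delta)$. Take any sequence of networks whose minimum number of sources tends to infinity, and take this limit before $t\to\infty$. By Theorems 1 and 3, no coordination, inference or referral scheme improves on the threshold of stay-or-resample by more than a factor $200M/(M-\delta)$. This assumes $\delta^2/(M-\delta)<1-\delta$.

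## V. The Role of Availability and Spell Length

### A. Availability That Depends on Contacts

When $\theta^0\ne\theta^1$, a contact leaves a trace that other agents see for free. We exploit this with a superimposed code of Kautz and Singleton [19].

**Theorem 4.** In the Markov case without referrals, let $\theta^0\ne\theta^1$, $\delta\le1/2$ and $M\ge1$. There is $N_0$, depending only on $\Delta=|\theta^1-\theta^0|$, such that for $N\ge N_0$,
$$\delta/N\le\lambda_c(N)\le256\,\delta/N .$$

*Proof.* The lower bound is (1). For the upper bound, choose a prime $q$ with $N/8\le q^2\le N/2$. Put $n=q^2$ and $\lambda=32\delta/n$. For large $N$ we have $\lambda\le\delta$.

The *main* agents form an infinite $n$-ary tree. They start relevant independently with probability $32/n$. Label the children of each main agent $v$ by the non-vertical lines of $\mathbb F_q^2$. Give $v$ another $n$ sources, called *flags*, labeled by the points. For each child and each point on its line, add a *helper* whose sources are that child and that flag.

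In each even slot $t$, a helper contacts its child. If the child is relevant, the helper contacts its flag in slot $t+1$. No one else contacts flags. In slot $t+2$, agent $v$ computes the fraction of available flags on each line. It selects the child whose fraction is closest to $\theta^1$, and contacts that child in slots $t+2$ and $t+3$.

The children evolve independently. Let $\rho(t)$ be the probability that a main agent is relevant, and suppose $1/n\le\rho(t)\le32/n$. With probability at least $1-e^{-1}-64/q$, between 1 and $q/2$ children are relevant in slot $t$.

On this event, the line of a relevant child has conditional mean fraction $\theta^1$. Two lines share at most one point, so at most half the flags on any other line are contacted. Its mean fraction therefore differs from $\theta^1$ by at least $\Delta/2$.

By Hoeffding's inequality, all fractions differ from their means by less than $\Delta/4$, except with probability $2ne^{-q\Delta^2/8}$. So for large $N$, the selected child was relevant in slot $t$ with probability at least $1/2$. Slots $t+2$ and $t+3$ are then each successes with probability at least $(1-\delta)^3/2\ge1/16$.

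For any slot $s$ with this success probability,
$$(1-2\delta)\rho(s)+\frac{2\delta}n\le\rho(s+1)\le(1-\delta)\rho(s)+\frac{32\delta}n .$$
These inequalities preserve the interval $[1/n,32/n]$, which contains $\rho(0)$, $\rho(1)$ and $\rho(2)$. By induction, information survives. ∎

### B. Spells Without an Exponential Moment

**Theorem 5.** Allow referrals, and suppose $\mathrm E\,e^{\gamma L}=\infty$ for every $\gamma>0$. For every $\lambda\in(0,1/4]$ there are a network with a bounded number of sources per agent, initial states and policies with $M=1$ for which information survives.

*Proof.* Put $S(a)=\Pr(L\ge a)$, $n=\lceil4/\lambda\rceil$ and $\gamma=(\ln2)/(n+1)$. The sequence $e^{\gamma a}S(a)$ is unbounded. Let $K\ge1$ be the first index at which it is at least $2/\lambda$, and define
$$\varphi(a)=\frac1{40}\cdot\frac{e^{\gamma a}S(a)}{e^{\gamma K}S(K)}\le\frac1{40},\qquad1\le a\le K .$$

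We use only finite networks with at most $2n^K$ sources per agent, and policies that ignore availability. Call a slot *reachable* if, in some such system, some agent is irrelevant and has a success in that slot with probability at least $1/40$. Slot 0 is reachable.

We claim that if $t_0$ is reachable, so is some slot in $(t_0,t_0+K]$. A disjoint union of the resulting systems then proves the theorem.

Suppose the claim fails at $t_0$. Then, in every such system, each agent is relevant in each of these slots with probability less than $1/40$. Otherwise a new agent that contacts it only in that slot would make the slot reachable.

Call the agent witnessing $t_0$ a *seed*. It starts a spell in slot $t_0$ with probability at least $\lambda/40$; call this a *seed spell*. An *$a$-relay* is a system built from independent copies of the seed's system, with a distinguished agent $o$. We require that, with probability at least $\varphi(a)$, agent $o$ is irrelevant in slot $t_0+a$ and contacts in that slot a seed whose seed spell is still running.

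For $a\le n+1$, let $o$ contact one seed, in slot $t_0+a$ only. This works because $\lambda S(a)/40\ge\varphi(a)$.

For $a>n+1$, take independent $c$-relays for $c=a-n-1,\dots,a-2$. The sources of $o$ are their distinguished agents and their seeds, at most $2n^K$ in all. Agent $o$ contacts the distinguished agent of the $c$-relay in slot $t_0+c+1$.

With probability at least $\lambda\varphi(c)$, it receives a referral naming a seed spell that was running in slot $t_0+c$. It discards such reports at random, so that this one is kept with probability exactly $\lambda\varphi(c)$. If it keeps exactly one report, it contacts the named seed in slot $t_0+a$.

Condition on report $c$ being kept. Another report is kept with probability at most $n\lambda/40$. Agent $o$ starts a spell too early with probability at most $\lambda+n\lambda/40$. These probabilities sum to less than $1/2$. Independently of these events, the named spell is still running in slot $t_0+a$ with probability $S(a)/S(c)$. The required event thus has probability at least
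$$\frac12\sum_c\lambda\varphi(c)\frac{S(a)}{S(c)}\ge\frac{n\lambda}2e^{-\gamma(n+1)}\varphi(a)\ge\varphi(a).$$

So a $K$-relay exists. Since $\varphi(K)=1/40$, slot $t_0+K$ is reachable, a contradiction. ∎

**Corollary 2.** Let $\theta^0=\theta^1$ and allow referrals. Then $\inf_N\lambda_c(N)>0$ if and only if $\mathrm E\,e^{\gamma L}<\infty$ for some $\gamma>0$.

*Proof.* If such a $\gamma$ exists, then $\mathrm E\,e^{L/\tau}\le2$ for large $\tau$, and Theorem 1 applies. Otherwise Theorem 5 applies. ∎

## VI. Concluding Remarks

We placed the agent of [1] in a network of similar agents and found the order of the threshold for survival of information. For Markov sources and large degrees, blind contacts require $\lambda\ge\delta/M$. Feedback lowers the threshold to order $\delta^2/M$. No network or policy lowers its order further unless availability reacts to contacts, in which case order $\delta/N$ is attainable.

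We have not determined the best constant in the square law. Theorem 1 does not cover compromised nodes that adapt to the evolving state of the network. Theorems 4 and 5 use designed networks and cooperative policies, and it remains open whether self-interested agents produce the same effects. We also do not know the exact tail condition when there are no referrals.

## References

[1] V. Mehta, R. Meshram, K. Kaza and S. N. Merchant, "Restless bandits with constrained arms: Applications in social and information networks," arXiv:1801.03634, 2018.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

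[5] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *J. ACM*, vol. 58, 2010.

[6] S. Dayanik, W. Powell and K. Yamazaki, "Index policies for discounted bandit problems with availability constraints," *Adv. Appl. Probab.*, vol. 40, 2008.

[7] K. Kaza, R. Meshram, V. Mehta and S. N. Merchant, "Constrained restless bandits for dynamic scheduling in cyber-physical systems," arXiv:1904.08962.

[8] A. Ganesh, L. Massoulié and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[9] T. Gross, C. J. D. D'Lima and B. Blasius, "Epidemic dynamics on an adaptive network," *Phys. Rev. Lett.*, vol. 96, 2006.

[10] S. Chatterjee, D. Sivakoff and M. Wascher, "The effect of avoiding known infected neighbors on the persistence of a recurring infection process," arXiv:1811.00627.

[11] J. Fernley, P. Mörters and M. Ortgiese, "The contact process on a graph adapting to the infection," arXiv:2312.06251.

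[12] A. Berdahl et al., "Dynamics of beneficial epidemics," arXiv:1604.02096.

[13] J. Hoffmann and C. Caramanis, "The cost of uncertainty in curing epidemics," arXiv:1711.00167.

[14] X. Huang and R. Durrett, "The contact process on random graphs and Galton–Watson trees," *ALEA*, vol. 17, 2020.

[15] S. Bhamidi, D. Nam, O. Nguyen and A. Sly, "Survival and extinction of epidemics on random graphs with general degrees," arXiv:1902.03263.

[16] L. R. Fontes, T. S. Mountford and M. E. Vares, "Contact process under renewals II," arXiv:1803.01460.

[17] R. Fernández, P. A. Ferrari and N. L. Garcia, "Loss network representation of Peierls contours," *Ann. Probab.*, vol. 29, 2001.

[18] E. Lubetzky and A. Sly, "Information percolation and cutoff for the stochastic Ising model," *J. Amer. Math. Soc.*, vol. 29, 2016.

[19] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.
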